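# Black-Box Access to the Gates of a Depth-4 Multilinear Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to evaluate one multiplication gate of a multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit when only the sum of the gates can be queried. Suppose the factors of the gates are $s$-sparse, and each gate has $\mathrm{poly}(k,\log ns)$ non-monomial factors that any other given gate lacks. We give a randomized algorithm that builds black boxes for all the gates in $\mathrm{poly}(n,k)$ steps. This cost does not depend on $s$, which may be as large as $2^{n^{\Omega(1)}}$, whereas deterministic algorithms need $\Omega(s)$ queries.

The same tools give a deterministic proper reconstruction algorithm for *arbitrary* multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits. It takes $(ns)^{\mathrm{poly}(k)}$ steps over any field in which univariate roots can be found. For fixed $k\ge3$, the previous algorithm [BSV20] needed a finite field and time quasi-polynomial in $n$, $s$ and $|\mathbb F|$.

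## 1 Introduction

Kaltofen and Trager [KT90] showed that a black box for a product can be turned into black boxes for its factors. Their algorithm never learns the factors, so its cost does not depend on how complicated they are. We study the corresponding question for a sum of products.

A multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit computes
$$f=F_1+\dots+F_k,$$
where each *gate* $F_i$ is a product of variable-disjoint sparse multilinear polynomials. Each gate partitions the variables in its own unknown way.

Bhargava, Saraf and Volkovich [BSV20] reconstruct these circuits, for constant $k$, in quasi-polynomial time. Their central step simulates queries to $F_1$ when the gates are far apart. Every simulated query enumerates field elements and runs a complete reconstruction algorithm for fan-in $k-1$. This suggests a question that we have not found in the literature:

> *Can a gate be evaluated without learning the circuit? Must the cost depend on the size of the circuit at all, or grow faster than polynomially in $k$?*

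### 1.1 Our Results

Throughout, "factor" means irreducible factor, taken up to a scalar. A factor is *nontrivial* if it is not a single variable. A *$(k,s)$-circuit* is a sum of at most $k$ nonzero multilinear gates in $n$ variables, all of whose factors have at most $s$ monomials. It is *$m$-separated* if, for all $i\ne j$, at least $m$ nontrivial factors of $F_i$ do not divide $F_j$.

A *step* is a bit operation, a field operation, a query, or a call to a root finder for univariate polynomials of degree at most $k$. As in [BSV20], we may query an extension of $\mathbb F$ if $\mathbb F$ is small. An *evaluator* for $g$ is a deterministic oracle procedure that returns $g(\bar b)$ for every point $\bar b$.

**Theorem 1.** *There are a constant $c$ and a randomized algorithm with the following property. Given $n,k,s$ and a black box for an $m$-separated $(k,s)$-circuit with $m\ge c\,k^{28}\log^3(nks)$, it takes $\mathrm{poly}(n,k)$ steps and, with probability at least $2/3$, outputs an evaluator for every gate. Each evaluator takes $\mathrm{poly}(n,k)$ steps.*

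For example, for large $n$ one may take $m=\sqrt n$ and $k=n^{1/70}$, and let the factors be arbitrary multilinear polynomials of degree at most $n^{1/70}$. They need not have small circuits of any kind. When $s$ is small, we can go on to factor and interpolate each gate (Lemma 3.5).

**Corollary 1.1.** *The circuits of Theorem 1 can be recovered exactly, gate by gate, in randomized $\mathrm{poly}(n,k,s)$ steps.*

**Remark 1.2.** Our exponents are not optimized. However, Proposition 4.7 shows that $m$ must grow at least linearly in $k$ and in $\log s$, and that randomness is necessary. Separation is a stronger requirement than the distance condition of [BSV20], since it counts factors and is imposed in both directions.

Our second theorem assumes no separation. It answers the questions of [BSV20, Section 6] about large fields and about the running time.

**Theorem 2.** *There is a deterministic algorithm that, given $n,k,s$ and a black box for a $(k,s)$-circuit over $\mathbb F$, outputs an equivalent $(k,N)$-circuit over $\mathbb F$ with $N=n^ks^{O(k^8)}$. It takes $(ns)^{\mathrm{poly}(k)}$ steps.*

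**Remark 1.3.** Fix $k$. Over $\mathbb F_q$ of characteristic $p$, standard root finding gives randomized time $\mathrm{poly}(n,s,\log q)$ and deterministic time $\mathrm{poly}(n,s,p,\log q)$. Over $\mathbb Q$ the algorithm runs in deterministic time polynomial in $n$, $s$ and a bound on the bit length of the coefficients. Some root finding is unavoidable, since a proper learner for $k=2$ already computes square roots [Vol16].

### 1.2 Related Work

Polynomial-time reconstruction was known for $k=1$ [SV10] and $k=2$ [GKL12, Vol17]. To our knowledge, [BSV20] is the best earlier result for $k\ge3$. It takes time $|\mathbb F|^{(\log s)^{e}}$ and outputs a circuit of size $2^{(\log s)^{e}}$, where $e=2^{2^{k+1}}$. Later polynomial-time and fixed-parameter algorithms [BSV21, PSV24, BS25] treat depth-3 subclasses. They return depth-3 circuits, which Theorem 2 does not.

Polynomial dependence on the top fan-in is known in other settings. These include non-degenerate homogeneous depth-3 circuits [KS19] and sums of high powers of sparse polynomials [KST26]. They also include explicitly given tensors, where all terms share one known partition [LRA93, Siv26]. These algorithms write out the summands, so their cost grows with the size of the summands.

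We borrow several ideas.

- The eigenvalue computation in Lemma 4.3 is a form of Jennrich's algorithm [LRA93].
- Decoding along lines through a fixed good point follows [KT90, STV01, BSV20].
- Lemma 4.2 is a dimension count in the spirit of the small-witness lemma of [BSV23].
- Simplifying sparse factors by derivatives and zero substitutions is standard in identity testing [AvMV15, SV18].
- Conditioning for a random number of rounds comes from correlation rounding [BRS11].
- The pruning in Lemma 6.2 resembles the clustering of [KS09], and its round-robin step is folklore in fair division.

### 1.3 Organization

Section 2 outlines the proofs and Section 3 collects tools. Section 4 contains the structural results. Theorems 1 and 2 are proved in Sections 5 and 6. Section 7 lists open questions.

## 2 Overview of Proof

**Windows.** Suppose no factor of any gate contains two variables of a set $Y$. As a polynomial in $Y$, the circuit is then a tensor of rank at most $k$. Once $|Y|\ge 2k-1$, an eigenvalue computation sorts the gates by their factor at some variable of $Y$ and evaluates the sum of each class. The size of the factors plays no role.

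**Removing the gates that obstruct a window.** A gate obstructs this plan when one of its factors contains many of the variables we wish to use. That factor is sparse, so taking a random coefficient with respect to those variables annihilates the gate. This can happen only $k-1$ times. Hence, after a random number of such steps, windows can be sampled freely. We enlarge the window until some class is a single gate.

**Undoing the restriction.** This gives only a coefficient of a gate. We therefore isolate the same gate twice more, using coefficients that affect disjoint sets of its factors. A product formula then recovers the gate.

**Arbitrary circuits.** Without separation we look for a proper subsum and recurse. The same alternative, a window or an annihilated gate, yields an explicit large divisor of a restricted gate. We call it a *seed*. Its divisors and their monomials form a list of polynomial size that contains the restrictions we need. This list replaces the quasi-polynomial search over sets of variables in [BSV20].

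## 3 Preliminaries

We assume $n,k,s\ge2$ and $s\le2^n$. Logarithms are to base 2.

### 3.1 Polynomials and Patterns

Let $\|g\|$ be the number of monomials of $g$, and $\mathrm{var}(g)$ its set of variables. The factors of a multilinear polynomial are variable-disjoint. They remain irreducible over extension fields, because splitting along a partition is a rank-one condition on the coefficients.

A *pattern* is a map $\sigma:S\to\{0,1\}$ on a set of variables $S=\mathrm{dom}\,\sigma$. Put $|\sigma|=|S|$. We write $g^\sigma$ for the coefficient of $\prod_{x\in S}x^{\sigma(x)}$ when the multilinear polynomial $g$ is viewed as a polynomial in $S$. One evaluation of $g^\sigma$ costs $n+1$ queries: substitute $0$ on $\sigma^{-1}(0)$ and $t$ on $\sigma^{-1}(1)$, and interpolate the coefficient of $t^{|\sigma^{-1}(1)|}$.

The pattern *kills* $g$ if $g^\sigma=0$, and otherwise $g$ *survives*. It *touches* a factor $P$ if $S$ meets $\mathrm{var}(P)$. When we apply a pattern to a factor, we use only its part on that factor's variables.

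A nonzero $F^\sigma$ is the product of the $P^\sigma$ over the factors $P$ of $F$. So untouched factors persist, and each factor of $F^\sigma$ has all its variables inside one factor of $F$. For a $(k,s)$-circuit $C$, the nonzero $F_i^\sigma$ form a $(k,s)$-circuit $C^\sigma$. A nontrivial factor survives both patterns on any one of its variables.

Let $\|g\|_S$ be the number of patterns on $S$ that $g$ survives. It is monotone in $S$, and $\|g\|_{S\cup S'}\le\|g\|_S\|g\|_{S'}$. Like $\|g\|$, it is multiplicative over variable-disjoint products. In particular, $g$ has at most $\log\|g\|$ nontrivial factors.

**Observation 3.1.** *Grow a pattern by choosing variables adaptively and giving each a fresh random bit. For a fixed $s$-sparse factor $Q$, the probability that at least $L$ of its variables are set and $Q$ survives is at most $s2^{-L}$.*

Indeed, the first $L$ bits given to variables of $Q$ must match one of its monomials.

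**Lemma 3.2 (Gluing).** *Let $g=G_1G_2G_3\neq0$ be multilinear. For $a=1,2$, let $\sigma_a$ be a pattern on a subset of $\mathrm{var}(G_a)$ that $G_a$ survives. Then*
$$g=g^{\sigma_1}g^{\sigma_2}/g^{\sigma_1\cup\sigma_2}.$$
*Evaluators for $g^{\sigma_1}$ and $g^{\sigma_2}$, together with a point $\bar a$ where the denominator is nonzero, give an evaluator for $g$ with $\mathrm{poly}(n)$ overhead.*

*Proof.* The three polynomials on the right are $G_1^{\sigma_1}G_2G_3$, $G_1G_2^{\sigma_2}G_3$ and $G_1^{\sigma_1}G_2^{\sigma_2}G_3$. To evaluate $g$ at $\bar b$, interpolate all three on the line through $\bar a$ and $\bar b$, and divide. ∎

### 3.2 Known Tools

**Lemma 3.3** (Sparsity bound [SV18]; see [BSV20, Lemma 4.7]). *Suppose a $(k,s)$-circuit computes zero and no nonempty proper subsum does. Let $G$ be the gcd of its gates. Then $\|F_i/G\|<s^{5k^2}$ for all $i$.*

**Lemma 3.4** ([KS01, SV18]). *In $\mathrm{poly}(D)\,(ns)^{\mathrm{poly}(k)}$ steps one can construct a set of points with the following property. It contains a nonzero of every nonzero product of at most $D$ polynomials, each of which is a $(k,s)$-circuit or has sparsity and degree at most $D$.*

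The cited papers give hitting sets for the two classes. For products, pass a curve through both sets and take more points on it than the degree of the restricted product.

**Lemma 3.5.** *Suppose we have a black box for a $(k,s)$-circuit computing $g\ne0$, and a zero test that returns a nonzero when there is one.*

1. *([SV10]) With $\mathrm{poly}(n)$ steps and tests, we can find the variable sets of the factors of $g$ and black boxes for the factors.*
2. *With $\mathrm{poly}(n,N)$ steps and tests, we can list $\min(N,\|g\|)$ terms of $g$.*

*All tests are applied to $(k^2+k,s)$-circuits.*

For item 1, fix a nonzero $\bar a$ and free the variables one at a time. A previous factor with variable set $S$ remains a factor of the current restriction $g'$ exactly when $g'(\bar a)\,g'=g'|_{S\leftarrow\bar a}\cdot g'|_{S^c\leftarrow\bar a}$. The other previous factors merge with the new variable. Item 2 is a depth-first search over patterns.

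In Section 5 we test at random points. In Section 6 we use Lemma 3.4.

## 4 Depth-4 Multilinear Circuits

### 4.1 Windows

Let $g=\sum_iF_i$ be a $(k,s)$-circuit. We use the same letter for a circuit and its polynomial. For a variable $y$, let $P_{i,y}$ be the factor of $F_i$ containing $y$, or $1$ if there is none. Define
$$u_i^y=\partial_yF_i/F_i=\partial_yP_{i,y}/P_{i,y}\in\mathbb F(\bar x).$$
Gates $F_i$ and $F_j$ *agree at $y$* if $u^y_i=u^y_j$. The last fraction is in lowest terms, so this means that they have the same factor at $y$. Let $\mathrm{Dis}(g)$ be the set of variables at which some two gates disagree.

Regard $u^y=(u^y_i)_i$ as a vector, and multiply vectors coordinatewise. For a set $I$ of variables put
$$V(I)=\mathrm{span}_{\mathbb F(\bar x)}\Big\{\prod_{y\in I'}u^y: I'\subseteq I\Big\}.$$
We say that $I$ *absorbs* $x$ if $u^xV(I)\subseteq V(I)$. In that case every superset of $I$ absorbs $x$ too.

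**Definition 4.1.** A set of variables is *rainbow* if no factor of any gate contains two of them. A *window* is a triple $(I,X,J)$ of disjoint sets whose union is rainbow, such that both $I$ and $J$ absorb every $x\in X$. Two gates are in the same *class* if they agree on all of $X$. The sum of the gates in class $c$ is the *class sum* $g_c$.

**Lemma 4.2.** *In a sequence of distinct variables, all but at most $2k-2$ are absorbed both by their predecessors and by their successors.*

*Proof.* We have $V(I\cup\{x\})=V(I)+u^xV(I)$. Along the prefixes, the dimension starts at $1$ and never exceeds $k$, so it grows at most $k-1$ times. The same holds along the suffixes. ∎

**Lemma 4.3 (Window lemma).** *For every window $(I,X,J)$ with $v$ variables there is a nonzero polynomial $\Phi$ in $O(kn)$ variables with the following properties.*

1. *$\Phi$ is a product of $O(k^2)$ polynomials of degree at most $kn$. Each is a $(k,s)$-circuit or is $(2ks)^{k(v+1)}$-sparse.*
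2. *Given the window, a nonzero of $\Phi$ and a black box for $g$, we can deterministically construct evaluators for all nonzero class sums. The construction and each evaluation take $\mathrm{poly}(n,k)$ steps.*

*Proof.* **Two matrices.** Introduce vectors of indeterminates $\bar p_1,\dots,\bar p_k$ supported on $I$, vectors $\bar q_1,\dots,\bar q_k$ supported on $J$, and indeterminates $\beta_x$ for $x\in X$. Let $\bar p_0=\bar q_0=0$ and $u_i=\sum_{x\in X}\beta_xu_i^x$. Then $u_i=u_j$ exactly when $i$ and $j$ are in the same class. For $0\le a,b\le k$ put
$$A_{ai}=\prod_{y\in I}(1+p_{a,y}u_i^y),\qquad B_{bi}=\prod_{y\in J}(1+q_{b,y}u_i^y),$$
$$M_{ab}=g(\bar x+\bar p_a+\bar q_b),\qquad M'_{ab}=\sum_{x\in X}\beta_x\,(\partial_xg)(\bar x+\bar p_a+\bar q_b).$$
Let $\Lambda=\mathrm{diag}(F_i)$ and $U=\mathrm{diag}(u_i)$. Since the window is rainbow,
$$M=A\Lambda B^{\top},\qquad M'=AU\Lambda B^{\top}.$$

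For $a\ge1$, the coefficients of row $a$ of $A$, as a polynomial in $\bar p_a$, span $V(I)$. So this row is independent of the earlier rows unless they already span $V(I)$. The row space of $A$ is therefore $V(I)$, with scalars extended, and by absorption it is invariant under $U$. Hence $AU=\tilde AA$ for some matrix $\tilde A$. Likewise $BU=\tilde BB$.

By Cramer's rule, $\tilde A$ and $\tilde B$ can be chosen so that they are defined wherever the $F_i$ and one largest nonzero minor of each of $A$ and $B$ do not vanish.

**The polynomial $\Phi$.** Let $\Phi$ be the product of:

- all the $F_i$;
- the two minors, after multiplying column $i$ of $A$ by $\prod_{y\in I}P_{i,y}$ and column $i$ of $B$ by $\prod_{y\in J}P_{i,y}$;
- $(u_i-u_j)\prod_{x\in X}P_{i,x}P_{j,x}$, for $i,j$ in different classes;
- the nonzero polynomials among the $g_c$ and the $g_c-g_{c'}$.

Each rescaled matrix entry is $(2s)^v$-sparse and has degree at most $n$. Each polynomial in the third item is $(2s)^{2v}$-sparse and has degree at most $2n$. This proves property 1.

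**Evaluation at a nonzero of $\Phi$.** Specialize all indeterminates to such a point, and obtain $M$ and $M'$ by queries. We have $M'=\tilde AM=M\tilde B^\top$. So $Mw\mapsto M'w$ is a well-defined operator on the column space of $M$. We can compute it, and it is the restriction of $\tilde A$.

Column $0$ of $M$ equals $\sum_cA\Lambda\mathbf 1_c$, where $\mathbf 1_c$ is the indicator vector of class $c$. The matrix $\tilde A$ multiplies $A\Lambda\mathbf 1_c$ by the value of $u$ on class $c$. These values are distinct, so each $A\Lambda\mathbf 1_c$ is a polynomial in $\tilde A$ applied to column $0$, and lies in the column space.

Decomposing column $0$ into eigenvectors of our operator thus yields the nonzero vectors $A\Lambda\mathbf 1_c$. Coordinate $0$ of $A\Lambda\mathbf 1_c$ is $g_c$. Padding these values with zeros to a list of length $k$, we obtain at this point the coefficients in $z$ of
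$$\Psi(z,\bar x)=z^{\,k-\#\text{classes}}\prod_c\big(z-g_c(\bar x)\big).$$

**Evaluation at any point $\bar b$.** Let $\bar a$ be the $\bar x$-part of the given nonzero, and keep its other coordinates fixed. On the line $\gamma(t)=(1-t)\bar a+t\bar b$, the polynomial $\Phi$ has $O(k^3n)$ zeros. The coefficients of $\Psi(z,\gamma(t))$ have degree at most $kn$ in $t$. So Berlekamp–Welch decoding recovers them from $O(k^3n)$ points, whatever values we record at the zeros of $\Phi$.

Distinct polynomials among $0$ and the $g_c$ take distinct values at $\bar a$. We label each nonzero class sum by this value. If $g_c(\bar a)$ is a root of $\Psi(z,\bar a)$ of multiplicity $e$, then Hensel lifting of $(z-g_c(\bar a))^e$ gives $(z-g_c(\gamma(t)))^e$. Its only root at $t=1$ is $g_c(\bar b)$. ∎

### 4.2 Separated Circuits

In this subsection $L\ge\log s$ and $T\geq 1$ are integers.

**Lemma 4.4.** *Let $|\sigma|\le d$, and let $F_i$ and $F_j$ survive $\sigma$. Among the nontrivial factors of $F_i$ that do not divide $F_j$, all but at most $2dL$ are untouched and do not divide $F_j^\sigma$.*

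*Proof.* At most $d$ are touched. Any other exception divides $Q^\sigma$ for one of the at most $d$ touched factors $Q$ of $F_j$. Each $Q^\sigma$ has at most $L$ nontrivial factors. ∎

**Corollary 4.5.** *In a $(2T+20k^2)L$-separated circuit, a pattern of length at most $T$ kills a subsum only if it kills every gate in it. In particular, no nonempty subsum is zero.*

*Proof.* The surviving gates are $20k^2L$-separated. A minimal vanishing sum of them would contradict Lemma 3.3. ∎

We next show how to find $\mathrm{Dis}(g)$ without counting monomials. A *walk* on a polynomial $E$ starts with the empty pattern. As long as there is an unset variable for which $E$ survives both extensions, the walk gives the first such variable a random bit. It stops at length $T$, and is called *long* if it gets that far.

**Lemma 4.6.** *Let $g$ be a nonempty $(2T+20k^2)L$-separated circuit. Then $\mathrm{Dis}(g)\subseteq\mathrm{var}(g)$. Moreover, for each factor $E$ of the polynomial $g$:*

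1. *If $E$ divides every gate, then $\mathrm{var}(E)\cap\mathrm{Dis}(g)=\emptyset$, and a walk on $E$ is long with probability at most $s2^{-T}$.*
2. *Otherwise $\mathrm{var}(E)\subseteq\mathrm{Dis}(g)$, and every walk on $E$ is long.*

*Proof.* By Corollary 4.5 for the pattern $y\mapsto1$, every variable $y$ of a gate occurs in $g$. Item 1 follows from Observation 3.1. If all gates agree at some $y\in\mathrm{var}(E)$, their common factor at $y$ divides $g$ and so equals $E$. This proves the inclusion in item 2.

Now suppose a walk stops at $\tau$ with $|\tau|<T$. We show that $E$ divides every gate. Let $F$ be a gate that survives $\tau$. For each unset $y\in\mathrm{var}(E)$, one extension of $\tau$ to $y$ kills $E$. It then kills $g$, and hence $F$. So $y$ lies in no untouched nontrivial factor of $F$. Consequently, fewer than $T$ nontrivial factors of $F$ meet $\mathrm{var}(E)$.

Write $\bar y$ for $\mathrm{var}(E)$, $\bar y'$ for a fresh copy of it, and $\bar z$ for the other variables. Then
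$$\sum_iE(\bar y')F_i(\bar y,\bar z)-\sum_iE(\bar y)F_i(\bar y',\bar z)=0$$
is a $(2k,s)$-circuit in $\bar z$ over the field $\mathbb F(\bar y,\bar y')$. Take a minimal vanishing subsum containing $E(\bar y')F(\bar y,\bar z)$.

For each $F_j\ne F$, at least $20k^2L$ nontrivial factors of $F$ involve only $\bar z$ and do not divide $F_j$. By Gauss's lemma, they divide neither of the two terms coming from $F_j$. So Lemma 3.3 excludes both terms from the subsum. It follows that $E(\bar y')F(\bar y,\bar z)=E(\bar y)F(\bar y',\bar z)$, and therefore $E\mid F$.

Thus $E$ divides every surviving gate. The killed gates then sum to $EE'$ for some $E'$ free of $\bar y$. Applying $\tau$ gives $E^\tau E'=0$, so this sum is zero. By Corollary 4.5, there are no killed gates. ∎

We end this section with the limits mentioned in Remark 1.2.

**Proposition 4.7.** *Let $\mathbb F$ be infinite.*

1. *For $m=2k-2$, and for $m=\lfloor\log s\rfloor$, there are two $m$-separated $(k,s)$-circuits with different gates and the same sum.*
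2. *Let $n$ be even. A deterministic algorithm that queries points of $\mathbb F^n$ and finds the values at $\bar0$ of the gates of every $(n/2-\log s)$-separated $(2,s)$-circuit makes at least $s-2$ queries.*

*Proof.* Consider $\prod_{i\le2k-2}(x_i+\alpha)$ for $2k$ distinct nonzero values of $\alpha$. By Vandermonde, these products satisfy a linear relation with no zero coefficient. Move $k$ of its terms to the other side.

Next let $A=\prod_{i\le m}(1+x_i)$ and $B=\prod_{i\le m}(1+y_i)$. For $m=\lfloor\log s\rfloor$, use the identity $A+B=A(1+B)+(1-A)B$.

For item 2 take $m=n/2$, and suppose at most $s-3$ queries are made to $A+B$. Add the points $\bar0$ and $(-1,\dots,-1)$. By linear algebra, there are $(s-1)$-sparse multilinear $A'(\bar x)$ and $B'(\bar y)$ that agree with $A$ and $B$ on all these points. The circuit $A(1+B')+(1-A')B$ has nonzero gates, is $(m-\log s)$-separated, and gives the same answers. Its gates take the values $2,0$ at $\bar0$, instead of $1,1$. ∎

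## 5 The Evaluation Algorithm

Set
$$L=\lceil16+6\log(nks)\rceil,\quad R=100k^3,\quad t=200k^3,\quad T=200k^4t^2L,\quad d=RT,\quad m=200k^2d^2L.$$
Then $m=O(k^{28}\log^3(nks))$. Since $\log s\le n$, all these quantities are $\mathrm{poly}(n,k)$.

We use a subroutine Isolate, described in Section 5.1. It takes a black box for a nonempty $m$-separated circuit $h$ and has two modes.

- In *free* mode, it should return a pattern $\sigma$ with $|\sigma|\le d$ and an evaluator for $F^\sigma\ne0$, for some gate $F$ of $h$.
- In *guided* mode, it also receives an evaluator for a *guide* $F^\pi\neq0$, where $F$ is a gate of $h$ and $|\pi|\le d$. It further receives a set $Z$, formed by taking one variable from each nontrivial factor of $F^\pi$ and deleting at most $d$ of them. Call $y\in Z$ *clean* if $\pi$ does not touch the factor of $F$ containing $y$. Isolate should return a pattern $\sigma$ on at most $d$ clean variables and an evaluator for $F^\sigma$.

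**Lemma 5.1.** *In either mode, Isolate takes $\mathrm{poly}(n,k)$ steps and fails with probability at most $1/(20k)$. The evaluator it returns takes $\mathrm{poly}(n,k)$ steps and queries only $h$.*

> **Algorithm 1: Separate.** Set $h\leftarrow f$. While $h\ne0$, and at most $k$ times:
>
> 1. Run Isolate in free mode on $h$, obtaining $\pi$ and $F^\pi$.
> 2. Factor $F^\pi$. Let $Z$ contain one variable from each nontrivial factor.
> 3. Run Isolate on $f$, guided by $F^\pi$ and $Z$, obtaining $\sigma_1$ and $F^{\sigma_1}$.
> 4. Run Isolate on $f$, guided by $F^\pi$ and $Z\setminus\mathrm{dom}\,\sigma_1$, obtaining $\sigma_2$ and $F^{\sigma_2}$.
> 5. Output the evaluator for $F$ given by Lemma 3.2, with $\bar a$ random. Set $h\leftarrow h-F$.

*Proof of Theorem 1.* Suppose all calls succeed. Then $h$ is always a subsum of $f$, so it is $m$-separated. Distinct clean variables lie in distinct nontrivial factors of $F$. Hence $\sigma_1$ and $\sigma_2$ touch disjoint sets of factors, and Lemma 3.2 applies.

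Steps 3 and 4 run on $f$, so every output evaluator queries $f$ directly. Oracles are therefore nested only to constant depth, and the total cost is $\mathrm{poly}(n,k)$.

The calls to Isolate fail with total probability at most $3/20$. Drawing the other random points from a large enough set of size $\mathrm{poly}(n,k)$ keeps the total error below $1/3$. ∎

### 5.1 Isolating a Gate

We say that nonzero polynomials $g$ and $g'$ agree at $x$ if $\partial_xg/g=\partial_xg'/g'$. This can be tested at a random point. A class sum agrees with each of its gates on $X$.

> **Algorithm 2: Isolate.** Start with the empty pattern $\sigma$ and run $R$ rounds. Return the record of a uniformly random round. Each round uses only variables outside $\mathrm{dom}\,\sigma$.
>
> 1. Set $g\leftarrow h^\sigma$ and $I,X,J\leftarrow\emptyset$.
> 2. Repeat at most $k$ times:
>    - (a) Compute $\mathrm{Dis}(g)$ by factoring $g$ and walking on each factor (Lemma 4.6). If it is empty, record $(\sigma,g)$ and go to step 3.
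>    - (b) Draw a pattern $\tau$ of length $T$. In free mode, take a fresh walk on a factor of $g$ whose variables lie in $\mathrm{Dis}(g)$. In guided mode, check that $|Z\cap\mathrm{Dis}(g)|\ge m/2$, and give random bits to a random $T$-subset of this set.
>    - (c) Draw a random sequence of $t$ distinct variables of $\mathrm{dom}\,\tau$, and a random element $x$ of the sequence. Add $x$ to $X$, its predecessors to $I$, and its successors to $J$.
>    - (d) Apply Lemma 4.3 to $h^\sigma$ and $(I,X,J)$, using a random point. Replace $g$ by a class sum. In free mode, choose one that agrees with the old $g$ on $X\setminus\{x\}$. In guided mode, choose the one that agrees with the guide on $X$.
> 3. Pick $j\in[k]$ at random. If this round drew a $j$-th pattern $\tau$, and $h^{\sigma\cup\tau}\ne0$, set $\sigma\leftarrow\sigma\cup\tau$.
>
> If an instruction in step 2 fails or exceeds its time bound, go to step 3.

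*Proof of Lemma 5.1.* Step 2(d) always works with $h^\sigma$, so evaluators are not nested. This gives the claims about cost and queries. At all times $h^\sigma\ne0$ and $|\sigma|\le RT=d$. By Lemma 4.4, $h^\sigma$ is $m/2$-separated, so Corollary 4.5 and Lemma 4.6 apply to its subsums.

We exclude five events, each of probability at most $1/(100k)$.

*(i) Routine errors.* There are at most $2Rk^2n$ occasions to apply Observation 3.1, either to a common factor in 2(a) or to a factor of a gate of $h^\sigma$ in 2(b). They contribute at most $2Rk^2ns2^{-L}\le1/(200k)$. A large enough sample set gives the same bound for the zero tests and random points used on valid inputs. From now on we treat these as exact.

*(ii) In guided mode, a variable that is not clean is drawn.* At most $dL$ variables of $Z$ are not clean. At most $RkT=kd$ variables are drawn, each uniformly from a set of size at least $m/2$. So the probability is at most $2kd^2L/m=1/(100k)$. Outside this event, $F$ survives all the patterns $\sigma$ and $\sigma\cup\tau$.

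*(iii) The returned round is lossy.* Call a round *lossy* if one of its patterns kills a gate of $h^\sigma$ but does not kill $h^\sigma$. In a lossy round, step 3 removes a gate permanently with probability at least $1/k$. Fewer than $k$ gates are ever removed, so the expected number of lossy rounds is at most $k^2$. The returned round is thus lossy with probability at most $k^2/R=1/(100k)$.

Now consider the returned round. Call an iteration of step 2 *sound* if, at its start, $(I,X,J)$ is a window for $h^\sigma$ and $g$ is a class sum. In guided mode we also require the class to contain $F^\sigma$. The first iteration is sound.

Take a sound iteration in which $g$ has at least two gates. Then $\mathrm{Dis}(g)\ne\emptyset$, and we claim that step 2(b) succeeds. In free mode this follows from Lemma 4.6. In guided mode, let $F_j^\sigma$ be another gate of $g$. By Lemma 4.4, at least $m-2dL$ nontrivial factors of $F$ are untouched by $\sigma$ and do not divide $F_j^\sigma$. All but at most $2d$ of them are also untouched by $\pi$ and have a variable in $Z$. Hence $|Z\cap\mathrm{Dis}(g)|\ge m/2$.

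In both modes some gate of $g$ survives $\tau$, so $h^{\sigma\cup\tau}\ne0$ by Corollary 4.5. If $\tau$ kills a gate of $h^\sigma$, we are in event (iii). Otherwise, outside (i), every factor of every gate of $h^\sigma$ has fewer than $L$ variables in $\mathrm{dom}\,\tau$. This property is determined before step 2(c). The last two events refer to iterations in which it holds.

*(iv) A variable drawn in 2(c) lies in a factor containing an earlier window variable.* This includes repetitions, since every window variable lies in a factor of some gate. At most $kt$ variables are drawn in the round. They lie in at most $k^2t$ factors, which contain at most $k^2tL$ variables of $\mathrm{dom}\,\tau$. Each draw is uniform among at least $T/2$ variables. So the probability is at most $2k^3t^2L/T=1/(100k)$.

*(v) The chosen $x$ is not absorbed by both sides of its sequence.* By Lemma 4.2, the probability is at most $k\cdot2k/t=1/(100k)$.

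Outside these events the enlarged triple is a window, because absorption passes to supersets. In guided mode, the factors of $F$ at the variables of $X$ are touched by neither $\pi$ nor $\sigma$. So the guide selects the class of $F^\sigma$.

In both modes the next iteration is sound. Its class is a proper subset of the old class, because $x\in\mathrm{Dis}(g)$. After at most $k-1$ refinements the class is a single gate, which is recorded. ∎

## 6 The Reconstruction Algorithm

We now drop the separation hypothesis. Set
$$\ell=\lceil\log s\rceil,\quad\rho=8k\ell,\quad\omega=2k^3\rho,\quad W_0=4k^2\omega,\quad W=2kW_0,$$
$$\Theta=2^Ws^{2k^2},\quad\Gamma=4n\Theta,\quad N=\Gamma^k=n^ks^{O(k^8)}.$$

A *seed* of a circuit is a multilinear polynomial $H$, all of whose factors are nontrivial, such that $2^W\le\|H\|\le2N$ and $H$ divides a nonzero $F^\sigma$ for some gate $F$ and pattern $\sigma$.

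A *guessing procedure* makes $\mathrm{poly}(k)\log(ns)$ binary guesses and takes $(ns)^{\mathrm{poly}(k)}$ steps. It is required to succeed for at least one sequence of guesses. By Lemmas 3.4 and 4.3, such a procedure can guess a window with $\mathrm{poly}(k)$ variables, a nonzero of its $\Phi$, and a class. It then has an evaluator for that class sum.

**Lemma 6.1.** *Given a black box for a $(k,s)$-circuit $f$ with $\|f\|\ge N$, a guessing procedure can write down a seed. It nests evaluators to depth $O(k)$.*

**Lemma 6.2.** *Let $f$ be a $(k,s)$-circuit whose gates have gcd $1$ and in which no nonempty subsum vanishes. Given a black box and a seed, a guessing procedure can construct an evaluator for a nonempty proper subsum. The evaluator takes $\mathrm{poly}(n,k)$ steps.*

> **Algorithm 3: Learn$(g)$.**
>
> 1. If $g=0$, return the empty circuit.
> 2. Find the $s$-sparse factors of $g$, and let $g_0$ be their product. Let $\pi$ be the pattern on $\mathrm{var}(g_0)$ of a monomial of $g_0$. Scale $g_0$ so that $g=g_0\,g^\pi$.
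> 3. If $\|g^\pi\|<N$, write out $g^\pi$ and return the single gate $g_0\,g^\pi$.
> 4. Otherwise, use Lemmas 6.1 and 6.2 to split $g^\pi=g_1+g_2$. Return the gates of Learn$(g_1)$ and Learn$(g_2)$, each multiplied by $g_0$.

*Proof of Theorem 2.* Suppose $g$ is a $(j,s)$-circuit with $j\le k$. Then $g^\pi$ is a $(j,s)$-circuit that avoids $\mathrm{var}(g_0)$. Discard vanishing subsums from it until none is left. A common factor of the remaining gates would be an $s$-sparse factor of $g^\pi$, and there is no such factor. So both lemmas apply in step 4.

With correct guesses, $g_1$ and $g_2$ partition the gates into two nonempty sets. Their factors are still $s$-sparse, so the parameter $s$ does not grow during the recursion.

By induction on $j$, Learn$(g)$ performs at most $j-1$ splits and returns at most $j$ multilinear gates that sum to $g$. These gates use only variables of the circuit for $g$, and their factors are $N$-sparse. Suitably scaled, the factors have coefficients in $\mathbb F$.

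Evaluators are nested to depth $O(k^2)$, and each level multiplies the cost by $\mathrm{poly}(n,k)$. Thus Learn is a guessing procedure. Run it on every sequence of guesses, stopping any run that exceeds the time bound. Accept an output if it is a $(k,N)$-circuit over $\mathbb F$ whose difference from $f$ vanishes on the hitting set for $(2k,N)$-circuits. Some run is accepted, and every accepted output is correct. The total cost is $(ns)^{\mathrm{poly}(k)}$. ∎

Over $\mathbb Q$, every evaluator on the correct run returns values of a subsum of some $f^\sigma$. Each level of nesting changes the query points only by substitutions and affine operations with coefficients of polynomial bit length. The remaining work is linear algebra, Hensel lifting and root finding. This gives the bit complexity stated in Remark 1.3.

### 6.1 Finding a Seed

*Proof of Lemma 6.1.* We maintain an evaluator for a sum $g$ of at most $j$ gates of some $f^\sigma$, with $\|g\|\ge\Gamma^j$. Initially $g=f$ and $j=k$.

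While $\|g\|\ge2\Gamma^j$, extend $\sigma$ by one variable, choosing a bit that keeps at least $\Gamma^j$ monomials. We may therefore assume $\|g\|<2\Gamma^j$, and write $g$ out. Let $G$ be the gcd of its gates, and let $Y$ be a maximal rainbow subset of $\mathrm{Dis}(g)$. Guess which of the following cases holds.

*Case 1: $\|G\|\ge2^W$.* This case always applies when only one gate remains. The product of the nontrivial factors of $G$ is a seed. These factors are among the at most $\log(2N)$ nontrivial factors of $g$. Guess them and stop.

*Case 2: $|Y|\ge2k-1$.* By Lemma 4.2, any $2k-1$ variables of $Y$ can be arranged into a window with $|X|=1$. It has at least two classes, since $X\subseteq\mathrm{Dis}(g)$. One class sum has at least $\Gamma^j/k\ge\Gamma^{j-1}$ monomials. Guess it and continue with $j-1$.

*Case 3: $\|G\|<2^W$ and $|Y|\le2k-2$.* By maximality, $\mathrm{Dis}(g)$ is covered by the at most $2k^2$ factors of gates that meet $Y$. Every other variable lies in $G$ or in no gate. A pattern that kills no gate must leave $G$ and all these factors alive, and must be zero on the unused variables. So on any fixed set of variables there are at most $\Theta$ such patterns.

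Order the unset variables, and view the monomials of $g$ as patterns on them. All but at most $\Theta$ of these monomials have a shortest prefix that kills a gate. Such a prefix is a one-bit extension of a prefix that kills no gate, so there are at most $2n\Theta$ of them. One of them, say $\tau$, is therefore shared by at least
$$\frac{\Gamma^j-\Theta}{2n\Theta}\ge\Gamma^{j-1}$$
monomials. Guess $\tau$ among the at most $2nN$ prefixes of monomials of $g$. Continue with $g^\tau$ and $j-1$.

Case 1 is reached within $k$ stages. ∎

### 6.2 From a Seed to a Subsum

*Proof of Lemma 6.2.* Let the seed $H$ divide $F_1^\sigma\ne0$. We show that there are a set $A$ of gates and patterns $\tau_1,\tau_2$ such that windows isolate both $f_A^{\tau_1}$ and $f_A^{\tau_2}$, where $f_A=\sum_{i\in A}F_i$. The procedure only has to guess the patterns and the windows.

For a factor $P$ of $F_1$, let $H_P$ be the product of the factors of $H$ whose variables lie in $\mathrm{var}(P)$. Then $H_P\mid P^\sigma$, so $\|H_P\|\le s$. Let $\mathcal B$ be the set of $P$ for which $H_P$ is nonconstant. We call its elements *members*. For $\mathcal S\subseteq\mathcal B$ and a set $S$ of variables, define
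$$w(\mathcal S;S)=\sum_{P\in\mathcal S}\log\|H_P\|_S .$$
This is additive in $\mathcal S$ and subadditive in $S$. The *weight* $w(\mathcal S)$ is its value when $S$ contains all variables. Each member has weight at most $\ell$, and $w(\mathcal B)\ge W$.

With respect to a gate $F_j$, a member $P$ is:

- *shared* if $P\mid F_j$;
- *nested* if it is not shared and $\mathrm{var}(P)\subseteq\mathrm{var}(Q)$ for a factor $Q$ of $F_j$;
- *broken* otherwise.

**Step 1: Choosing $A$.** Suppose that, for some $j$, the broken members or the unshared members form a nonempty set of weight less than $W_0$. Delete that set from $\mathcal B$, and repeat. Each $j$ causes at most two deletions. So less than $2kW_0=W$ weight is lost, and $\mathcal B$ remains nonempty.

Let $A$ be the set of gates that share all remaining members. It contains $1$, and it is proper because the gates have gcd $1$. For each $j\notin A$, either the broken members weigh at least $W_0$, or there are none and the nested members weigh at least $W_0$.

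Call $F_i$ *heavy* if it has a factor $Q_i$ with $w(\mathcal B;\mathrm{var}\,Q_i)>\rho$, and fix one such factor. Otherwise call it *light*. Gates in $A$ are light, since each of their factors is a member or is variable-disjoint from all members. We will kill the heavy gates, and use a window to tell $A$ from the other light gates.

**Step 2: Protecting differences from light gates.** Fix a light $j\notin A$. If it has broken members, each of them forms an *atom*. Otherwise, an atom is the nonempty set of all members nested in one factor $Q$ of $F_j$. Each atom weighs at most $\rho$, and the atoms weigh at least $W_0$ in total. They have the following property.

> (†) If $\tau$ sets only variables of members outside an atom, and $F_j^\tau\ne0$, then no member of that atom divides $F_j^\tau$.

For a broken member, this holds because each factor of $F_j^\tau$ lies inside one factor of $F_j$. In the nested case no member is broken, so every member meeting $\mathrm{var}(Q)$ belongs to the atom. Hence $Q$ is untouched. It is still the factor at the atom's variables, and it differs from each member of the atom.

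Greedily group atoms into $2k^2$ disjoint bundles, each of weight in $[\omega,2\omega)$. This is possible since $W_0=4k^2\omega$. For each heavy $i$, fewer than $2k$ bundles carry more than a $1/(2k)$ fraction of $w(\mathcal B;\mathrm{var}\,Q_i)$. So some bundle $\mathcal W_j$ does this for no heavy $i$.

Choose such a bundle for every light $j\notin A$, and let $\mathcal R=\mathcal B\setminus\bigcup_j\mathcal W_j$. For every heavy $i$,
$$w(\mathcal R;\mathrm{var}\,Q_i)>\rho/2=4k\ell .$$

**Step 3: Killing the heavy gates in two ways.** Introduce a player $(a,i)$ for each $a\in\{1,2\}$ and each heavy $i$. This player values a member $P$ at $w(\{P\};\mathrm{var}\,Q_i)\le\ell$. The at most $2k$ players take turns picking their most valuable remaining member of $\mathcal R$.

A player values each of its own picks at least as much as every later pick. The picks before its first turn are worth at most $2k\ell$ to it. So its collection $\mathcal R_{a,i}$ satisfies
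$$w(\mathcal R_{a,i};\mathrm{var}\,Q_i)>\frac{4k\ell-2k\ell}{2k}=\ell .$$

Let $H_{a,i}=\prod_{P\in\mathcal R_{a,i}}H_P$. On the variables that it has in common with $Q_i$, this polynomial survives more than $s$ patterns, while $Q_i$ survives at most $s$. Hence some monomial of $H_{a,i}$, read as a pattern on $\mathrm{var}(H_{a,i})$, kills $Q_i$. Let $\tau_a$ be the union of these patterns over all heavy $i$. It is empty if no gate is heavy.

Each $\tau_a$ kills all heavy gates. It kills no member $P$, because a monomial of $H_P$ extends to a monomial of $P^\sigma$, and so to one of $P$. Thus every gate in $A$ survives.

Moreover, $\tau_a$ is determined by a divisor of $H$ and a monomial of that divisor. It can therefore be guessed among at most $(2N)^2$ candidates.

**Step 4: The windows.** For each light $j\notin A$, we choose $2k-1$ variables of members of $\mathcal W_j$. We require all chosen variables to be distinct and, taken together, rainbow for the light gates.

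This can be done greedily. Fewer than $2k^2$ variables have been chosen at any time, and they lie in fewer than $2k^3$ factors of light gates. Let $S$ be the union of the variable sets of those factors. By subadditivity,
$$w(\mathcal W_j;S)<2k^3\rho=\omega\le w(\mathcal W_j).$$
So some member of $\mathcal W_j$ has a variable outside $S$, and we choose it next.

Fix $a\in\{1,2\}$. All gates of $f^{\tau_a}$ come from light gates, so the chosen set is rainbow for $f^{\tau_a}$. Apply Lemma 4.2, for this circuit, to the $2k-1$ variables chosen for each $j$. It gives a variable $x_j$ that is absorbed by both sides. Put the $x_j$ into $X$, their predecessors into $I$, and their successors into $J$. This is a window.

The pattern $\tau_a$ touches no member of any $\mathcal W_j$. So the gates coming from $A$ agree on $X$. By (†), every surviving gate with $j\notin A$ disagrees with them at $x_j$. Hence $f_A^{\tau_a}$ is a class sum.

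**Step 5: Gluing.** Let $G_a$ be the product of the members touched by $\tau_a$. These two sets of members are disjoint, and every member divides $f_A$. By hypothesis $f_A\ne0$. So $f_A=G_1G_2G_3$ satisfies the conditions of Lemma 3.2, and in particular both $f_A^{\tau_a}$ are nonzero.

Guess $\tau_1$, $\tau_2$ and the two class sums. Also guess a nonzero of $f_A^{\tau_1\cup\tau_2}$ from the set of Lemma 3.4. Lemma 3.2 then gives an evaluator for $f_A$. ∎

## 7 Open Questions

- **The separation threshold.** Is separation $O(k+\log ns)$ enough for Theorem 1? By Proposition 4.7, this would be nearly optimal.
- **Derandomizing Corollary 1.1.** The query lower bound leaves room for a deterministic algorithm with $\mathrm{poly}(n,k,s)$ steps.
- **The size of the output.** For fixed $k$, can a polynomial-time proper learner return factors with $O_k((ns)^{c})$ monomials, for an absolute constant $c$?

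## References

[AvMV15] M. Anderson, D. van Melkebeek, I. Volkovich. Deterministic polynomial identity tests for multilinear bounded-read formulae. *Computational Complexity*, 2015.

[BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[BS25] V. Bhargava, D. Shringi. Faster & deterministic FPT algorithm for worst-case tensor decomposition. *ICALP*, 2025.

[BSV20] V. Bhargava, S. Saraf, I. Volkovich. Reconstruction of depth-4 multilinear circuits. *SODA*, 2020. ECCC TR19-104.

[BSV21] V. Bhargava, S. Saraf, I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. *STOC*, 2021.

[BSV23] V. Bhargava, S. Saraf, I. Volkovich. Linear independence, alternants and applications. ECCC TR23-032, 2023.

[GKL12] A. Gupta, N. Kayal, S. Lokam. Reconstruction of depth-4 multilinear circuits with top fan-in 2. *STOC*, 2012.

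[KS01] A. Klivans, D. Spielman. Randomness efficient identity testing of multivariate polynomials. *STOC*, 2001.

[KS09] Z. Karnin, A. Shpilka. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. *CCC*, 2009.

[KS19] N. Kayal, C. Saha. Reconstruction of non-degenerate homogeneous depth three circuits. *STOC*, 2019.

[KST26] N. Kaplan, A. Shpilka, Y. Tal. PIT and reconstruction for sums of powers. arXiv:2611.07106, 2026.

[KT90] E. Kaltofen, B. Trager. Computing with polynomials given by black boxes for their evaluations. *J. Symbolic Computation*, 1990.

[LRA93] S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.

[PSV24] S. Peleg, A. Shpilka, B. L. Volk. Tensor reconstruction beyond constant rank. *ITCS*, 2024.

[Siv26] S. Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693, 2026.

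[STV01] M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. *JCSS*, 2001.

[SV10] A. Shpilka, I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. *ICALP*, 2010.

[SV18] S. Saraf, I. Volkovich. Black-box identity testing of depth-4 multilinear circuits. *Combinatorica*, 2018.

[Vol16] I. Volkovich. A guide to learning arithmetic circuits. *COLT*, 2016.

[Vol17] I. Volkovich. On some computations on sparse polynomials. *APPROX-RANDOM*, 2017.
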